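# A SHORT PROOF OF THE LEBLANC–LEPSKI THEOREM ON TESTING SYMMETRY IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

We give a short proof that the Leblanc–Lepski test of symmetry of a regression function attains prescribed asymptotic error probabilities at squared $L_2$-separation $Fn^{-4\beta/(4\beta+1)}$, for $F$ above an explicit constant. As in the original theorem, the function lies in a Hölder ball of regularity $\beta>1$, the design density is bounded away from zero, and the second and fourth moments of the noise are finite and known. The original restriction on the binning constant is removed. Our bound on $F$ contains two kernel factors that the printed statement omits, and two examples show that neither can be dropped.

*Key words and phrases:* minimax hypothesis testing, symmetry, Hölder class, quadratic form.

## 1. Introduction

Leblanc and Lepski [6] studied how to test whether a regression function $f$ on $[-1,1]$, observed at random points, is even. They worked in Ingster's minimax framework [5], where the alternative consists of smooth functions separated from the null hypothesis. Related problems are treated in [1], [4] for parametric null hypotheses. We know of no proof of the theorem of [6] other than the original one.

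The test averages the observations over small cells, subtracts the averages of opposite cells, smooths the differences and estimates the squared norm of the result. Theorem 1 of [6] says that, over a Hölder ball of regularity $\beta>1$, this test has prescribed asymptotic errors of both types against
$$\|f(\cdot)-f(-\cdot)\|_2^2\ge Fn^{-4\beta/(4\beta+1)},$$
provided $F$ is large enough. The proof there uses five propositions, seven lemmas, two substitute statistics and four auxiliary events. We prove the theorem for the same statistic and the same critical value. Two observations remove most of the work.

First, we split the binned data at their exact conditional mean given the design. All discretization errors then stay inside the signal, and signal and noise interact through a single scalar. An average never has more variance than one observation, so this scalar is negligible for every design. No substitute statistic is needed.

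Second, the cells need not all be well filled. Smoothing is a bounded operator, so underfilled cells matter only in mean square, and a bound for one cell at a time suffices. This removes the events on which all cell counts are controlled, and with them the condition $A\le p_0(1-e^{-1})$ that [6] imposes on the binning constant.

The tools are classical. Conditioning on the design, Chebyshev's inequality, the binomial tail bound and the Taylor estimate of the bias all occur in [6]. The closest use of matrix norms to analyse such a test is that of Guerre and Lavergne [2, Section 5.1]. Bounding the effect of empty cells in expectation is standard for partitioning estimates [3, Chapter 4]. The operator bound in Section 5.1 is Schur's [7]. No result of these works is assumed below.

Section 2 defines the test. Section 3 states the theorem and explains a necessary correction to its printed constants. Section 4 derives the theorem from three propositions, which are proved in the Appendix. The Appendix ends with two examples, which are not part of the proof.

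## 2. Problem statement and test procedure

We observe
$$Y_k=f(X_k)+\varepsilon_k,\qquad k=1,\dots,n. \tag{1}$$
The $X_k$ are i.i.d. with density $p$ on $[-1,1]$. The $\varepsilon_k$ are i.i.d., centered and independent of the design, with known moments $\mathbf E\varepsilon_k^2=\sigma^2>0$ and $\mathbf E\varepsilon_k^4=\mu_4<\infty$. Expectation given the design is written $\mathbf E_\varepsilon$.

Let $\beta=m+\alpha$, with $m\ge1$ an integer and $0<\alpha\le1$. The class $\Sigma=\Sigma(L,\beta,M)$ consists of the functions on $[-1,1]$ with $\|f\|_\infty\le M$ and $|f^{(m)}(x)-f^{(m)}(y)|\le L|x-y|^\alpha$. Put
$$g(x)=f(x)-f(-x),\qquad h=n^{-2/(4\beta+1)},$$
so that $h^{2\beta}=(n\sqrt h)^{-1}=n^{-4\beta/(4\beta+1)}$. With $\|\cdot\|_2$ the norm of $L_2[-1,1]$, the null hypothesis and the alternative are
$$\Omega_0=\{f\in\Sigma: g=0\},\qquad \Omega_1=\{f\in\Sigma:\|g\|_2^2\ge Fh^{2\beta}\}.$$

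Fix $A>0$ and let $N=\lfloor An/\ln n\rfloor$. For $j=1,\dots,N$ define the cells $I_j=((j-1)/N,\,j/N]$ and $I_{-j}=-I_j$. Let $n_{\pm j}$ be the number of design points in $I_{\pm j}$, and $\bar Y_{\pm j}$ the average of the corresponding responses. If $n_jn_{-j}>0$, set
$$Z_j=\bar Y_j-\bar Y_{-j},\qquad w_j=n_j^{-1}+n_{-j}^{-1},\qquad w_j'=n_j^{-3}+n_{-j}^{-3}.$$
Otherwise set $Z_j=w_j=w_j'=0$. In all cases $w_j\le2$ and $w_j'\le w_j^2$.

(In [6] the cells first have length $\ln n/(An)$, with a longer last cell, and are then taken equal. Our proof covers both versions. It uses only that the cells are disjoint, have length at least $\ln n/(An)$, and lie within $O(1/N)$ of the points $\pm j/N$.)

For $x,y\in[0,1]$ let $W(y,x)=h^{-1}K((y-x)/h)$, where the kernel $K$ is corrected near the boundary as in (K3) below. Define the $N\times N$ matrices
$$\Phi_{ij}=N^{-1}W(i/N,j/N),\qquad G=\Phi^{\top}\Phi .$$
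On $\mathbf R^N$ we use the inner product $\langle u,v\rangle=N^{-1}\sum_ju_jv_j$ and its norm $\|\cdot\|$. The test is built from
$$\widehat T_n=\|\Phi Z\|^2-\frac{\sigma^2}{N}\sum_jG_{jj}w_j, \tag{2}$$
$$\Theta^2=\frac{2\sigma^4}{N^2}\sum_{j,l}G_{jl}^2w_jw_l+\frac{\mu_4-3\sigma^4}{N^2}\sum_jG_{jj}^2w_j'. \tag{3}$$
These are the statistics (2) and (4) of [6]. Indeed, in the notation used there, $w_j=n^{-2}\sum_ku_{j,k}^2$ and $w'_j=n^{-4}\sum_ku_{j,k}^4$, and
$$\sum_{i,q}\Big(\sum_j\Phi_{ij}\Phi_{qj}w_j\Big)^2=\sum_{j,l}G_{jl}^2w_jw_l .$$

## 3. Main result

The assumptions are those of [6], except that $p$ need not be bounded above.

**(D1)** $p\ge p_0>0$ on $[-1,1]$.

**(K1)** $K$ is even, continuously differentiable and zero outside $[-1,1]$, with $|K|,|K'|\le\bar K$.

**(K2)** $\int K(u)\,du=1$ and $\int u^kK(u)\,du=0$ for $k=1,\dots,m$.

**(K3)** For $y<h$ and $y>1-h$, the kernel in $W(y,\cdot)$ is replaced by a corrected one, depending on $y$, such that
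$$\int_0^1W(y,x)\,dx=1,\qquad\int_0^1(y-x)^kW(y,x)\,dx=0,\quad k=1,\dots,m. \tag{4}$$
As is implicit in [6], the corrected kernels obey the support condition and the bounds of (K1).

By (K2) and (K3), relations (4) hold for all $y\in[0,1]$. Put
$$\kappa=\frac1{m!}\int|u|^\beta|K(u)|\,du .$$

**Theorem 1.** *Assume (D1) and (K1)–(K3). Let $\beta>1$, $A>0$, $\alpha_1,\alpha_2\in(0,1)$ and $0<\delta<1/(4\beta+1)$, and put $T_\delta(\alpha_1)=\Theta/\sqrt{\alpha_1}+n^{-\delta}(n\sqrt h)^{-1}$. Then*
$$\limsup_{n\to\infty}\ \sup_{f\in\Omega_0}\mathbf P_f\{\widehat T_n>T_\delta(\alpha_1)\}\le\alpha_1. \tag{5}$$
*If moreover*
$$F>16\kappa^2L^2+C,\qquad C=\frac{128\,\sigma^2\bar K^2}{p_0}\Big(\frac1{\sqrt{\alpha_1}}+\frac1{\sqrt{\alpha_2}}\Big),$$
*then*
$$\limsup_{n\to\infty}\ \sup_{f\in\Omega_1}\mathbf P_f\{\widehat T_n\le T_\delta(\alpha_1)\}\le\alpha_2. \tag{6}$$

**Remark.** In [6] the condition is printed as $F>16L^2+C$, with no kernel dependence shown. Read literally, that statement is false, for two reasons.

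- The bias bound (29) of [6] is our inequality (13) with $\kappa$ replaced by $1$. We use $\kappa$ only through (13). Hence we recover the term $16L^2$ whenever that bound is valid, in particular when $\kappa\le1$. Example 1 shows that $16L^2$ does not suffice for every kernel.
- The variance bound in Section 5.6 of [6] contains the factor $\bar K^4$, which is dropped in the next step. Example 2 shows that $C$ must depend on the kernel even when $\kappa\le1$.

## 4. Proof of Theorem 1

All symbols $O,o,O_{\mathbf P},o_{\mathbf P}$ are uniform in $f\in\Sigma$, and $n$ is taken large. We write
$$\mathbf g=(g(j/N))_{j\le N},\qquad \nu=\mathbf E_\varepsilon Z,\qquad b=\|\Phi\nu\|,\qquad t=n^{-\delta}h^{2\beta},\qquad\lambda=\frac{p_0\ln n}{A}.$$
Thus $T_\delta(\alpha_1)=\Theta/\sqrt{\alpha_1}+t$. Since $Nt\sim An^{1/(4\beta+1)-\delta}/\ln n\to\infty$ and $\beta>1$,
$$N^{-1}=o(t),\qquad t=o(h^{2\beta}),\qquad (Nh)^{-1}=o(h^\beta). \tag{7}$$

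The three propositions concern the noise, the kernel and the design, respectively.

**Proposition 1.** *There are random variables $S$ and $\xi$ such that, for every design,*
$$\widehat T_n=S+(b+\xi)^2-\xi^2,\qquad \mathbf E_\varepsilon S^2=\Theta^2,\qquad \mathbf E_\varepsilon\xi^2\le18\sigma^2\bar K^2/N.$$

**Proposition 2.** *We have*
$$\|\mathbf g\|=\|g\|_2/\sqrt2+O(1/N),\qquad \|\Phi\mathbf g-\mathbf g\|\le(2\kappa L+o(1))h^\beta.$$

**Proposition 3.** *We have*
$$\|\Phi(\nu-\mathbf g)\|\le O(1/N)+O_{\mathbf P}(e^{-\lambda/16})\|\mathbf g\|,\qquad \Theta\le\Big(\frac{32\sigma^2\bar K^2}{p_0}+o_{\mathbf P}(1)\Big)h^{2\beta}.$$

By Proposition 1, (7) and Chebyshev's inequality given the design,
$$\xi^2=o_{\mathbf P}(t),\qquad \mathbf P_f\{|S|>\Theta/\sqrt a\}\le a\quad\text{for all }a>0. \tag{8}$$

*Proof of (5).* Here $\mathbf g=0$, so $b=O(1/N)$ by Proposition 3, and $b^2=o(t)$. Hence $\widehat T_n-S\le(b+\xi)^2=o_{\mathbf P}(t)$. By (8),
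$$\mathbf P_f\{\widehat T_n>T_\delta(\alpha_1)\}\le\mathbf P_f\{S>\Theta/\sqrt{\alpha_1}\}+o(1)\le\alpha_1+o(1).$$

*Proof of (6).* Put $d=\sqrt{F/2}-2\kappa L$. Since $(2\kappa L+\sqrt C/2)^2\le8\kappa^2L^2+C/2<F/2$, we have $d>\sqrt C/2$. For $f\in\Omega_1$, Propositions 2 and 3 give
$$
\begin{aligned}
b&\ge\|\mathbf g\|-\|\Phi(\nu-\mathbf g)\|-\|\Phi\mathbf g-\mathbf g\|\\
&\ge(1-o_{\mathbf P}(1))\|\mathbf g\|-(2\kappa L+o(1))h^\beta\ \ge\ (d-o_{\mathbf P}(1))h^\beta .
\end{aligned}
$$
Both $\xi^2$ and $t$ are $o_{\mathbf P}(h^{2\beta})$. Propositions 1 and 3 therefore yield
$$\widehat T_n-S-t\ge(d^2-o_{\mathbf P}(1))h^{2\beta},\qquad \frac{\Theta}{\sqrt{\alpha_1}}+\frac{\Theta}{\sqrt{\alpha_2}}\le\Big(\frac C4+o_{\mathbf P}(1)\Big)h^{2\beta}.$$
As $d^2>C/4$, with probability $1-o(1)$ we have
$$\widehat T_n-T_\delta(\alpha_1)>S+\Theta/\sqrt{\alpha_2}.$$
On this event, acceptance forces $S<-\Theta/\sqrt{\alpha_2}$, which has probability at most $\alpha_2$ by (8). ∎

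## 5. Appendix

### 5.1. Preliminary results

The entries of $\Phi$ are at most $\bar K/(Nh)$ in modulus, and each row or column has at most $2Nh+1\le3Nh$ nonzero entries. So all row and column sums of $(|\Phi_{ij}|)$ are at most $3\bar K$. By the Cauchy–Schwarz inequality, $(\Phi v)_i^2\le3\bar K\sum_j|\Phi_{ij}|v_j^2$. Summing over $i$, and arguing likewise for $\Phi^\top$, we get
$$\|\Phi v\|\le3\bar K\|v\|,\qquad\|\Phi^\top v\|\le3\bar K\|v\|. \tag{9}$$
The same row and column sums give
$$|G_{jl}|\le\frac{3\bar K^2}{Nh},\qquad\sum_l|G_{jl}|\le9\bar K^2. \tag{10}$$

Next, let $P$ be the Taylor polynomial of degree $m$ of $f\in\Sigma$ at $0$. On $[-1,1]$ we have $|f-P|\le L$ and $|f'-P'|\le L$, and hence $|P|\le M+L$. Differentiation is a bounded operator on the polynomials of degree at most $m$. Therefore
$$\|f'\|_\infty=O(1). \tag{11}$$

### 5.2. Proof of Proposition 1

Put $\zeta=Z-\nu$ and condition on the design. The $\zeta_j$ are centered, and they are independent because they involve disjoint sets of observations. By additivity of cumulants, $\zeta_j$ has variance $\sigma^2w_j$ and fourth cumulant $(\mu_4-3\sigma^4)w_j'$. In particular, the term subtracted in (2) is $\mathbf E_\varepsilon\|\Phi\zeta\|^2$.

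Write $\Phi\nu=be$, where $e$ is a unit vector that does not depend on the noise. Set
$$S=\|\Phi\zeta\|^2-\mathbf E_\varepsilon\|\Phi\zeta\|^2,\qquad\xi=\langle e,\Phi\zeta\rangle .$$
Expanding $\|\Phi\nu+\Phi\zeta\|^2$ gives $\widehat T_n=S+b^2+2b\xi$, which is the stated identity. By $w_j\le2$ and (9),
$$\mathbf E_\varepsilon\xi^2=\frac{\sigma^2}{N^2}\sum_j(\Phi^\top e)_j^2w_j\le\frac{18\sigma^2\bar K^2}{N}.$$
Finally,
$$NS=2\sum_{j<l}G_{jl}\zeta_j\zeta_l+\sum_jG_{jj}(\zeta_j^2-\sigma^2w_j).$$
The summands are centered and pairwise uncorrelated. The variance of $\zeta_j\zeta_l$ is $\sigma^4w_jw_l$, and that of $\zeta_j^2$ is $2\sigma^4w_j^2+(\mu_4-3\sigma^4)w_j'$. Adding the variances gives (3). ∎

### 5.3. Proof of Proposition 2

By (11), the step function equal to $\mathbf g_j$ on $((j-1)/N,j/N]$ is uniformly within $O(1/N)$ of $g$ on $(0,1]$. Since $g$ is odd, the first claim follows.

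Let $y=i/N$. By (K1), (K3) and (11), the function $W(y,\cdot)g(\cdot)$ has total variation $O(1/h)$ on $[0,1]$. A Riemann sum of mesh $1/N$ differs from the integral by at most the total variation divided by $N$. Hence
$$(\Phi\mathbf g)_i=\int_0^1W(y,x)g(x)\,dx+O\Big(\frac1{Nh}\Big). \tag{12}$$
The Taylor polynomial of degree $m$ of $g$ at $y$ differs from $g(x)$ by at most $2L|x-y|^\beta/m!$. By (4), its integral against $W(y,\cdot)$ is $g(y)$. Thus
$$\Big|\int_0^1W(y,x)g(x)\,dx-g(y)\Big|\le2\kappa Lh^\beta\qquad\text{for }h\le y\le1-h. \tag{13}$$
For the other $y$, the same argument gives $O(h^\beta)$. These make up a fraction $O(h)$ of the indices, so
$$\|\Phi\mathbf g-\mathbf g\|\le2\kappa Lh^\beta+O(h^{\beta+1/2})+O(1/(Nh)).$$
It remains to apply (7). ∎

### 5.4. Proof of Proposition 3

Let $\chi_j$ be the indicator of $\{\min(n_j,n_{-j})\le\lambda/2\}$. Each count is binomial with mean at least $\lambda$, so
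$$\mathbf P\{n_{\pm j}\le\lambda/2\}\le e^{\lambda/2}\,\mathbf Ee^{-n_{\pm j}}\le e^{\lambda/2-\lambda(1-1/e)}\le e^{-\lambda/8}.$$
Thus $\mathbf E\chi_j\le2e^{-\lambda/8}$. By Markov's inequality, uniformly over deterministic vectors $v$,
$$\|(\chi_jv_j)_j\|=O_{\mathbf P}(e^{-\lambda/16})\|v\|. \tag{14}$$

If both cells $I_{\pm j}$ are occupied, then $\nu_j=\mathbf g_j+O(1/N)$ by (11). Otherwise $\nu_j=0$ and $\chi_j=1$. In either case
$$|\nu_j-\mathbf g_j|\le O(1/N)+\chi_j|\mathbf g_j|,$$
and the first claim follows from (9) and (14).

For the second claim, insert $2w_jw_l\le w_j^2+w_l^2$ and $w_j'\le w_j^2$ into (3). By (10) and $Nh\to\infty$,
$$\Theta^2\le\frac1{N^2}\sum_jw_j^2\Big(2\sigma^4\sum_lG_{jl}^2+\mu_4G_{jj}^2\Big)\le\frac{54\sigma^4\bar K^4+o(1)}{N^2h}\,\|w\|^2 .$$
Hence $\Theta\le8\sigma^2\bar K^2\|w\|/(N\sqrt h)$ for large $n$. Now $w_j\le4/\lambda+2\chi_j$, so (14) with $v=(1,\dots,1)$ gives $\|w\|\le(4+o_{\mathbf P}(1))/\lambda$. Since $N\lambda\sim p_0n$ and $(n\sqrt h)^{-1}=h^{2\beta}$, the claim follows. ∎

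This completes the proof of Theorem 1.

### 5.5. The constants must depend on the kernel

In both examples $\beta=2$, $\alpha_1+\alpha_2<1$ and $0<A\le p_0(1-e^{-1})$. Thus $h=n^{-2/9}$ and $t>1/n$. The boundary correction is arbitrary, subject to (K3).

**Example 1 (the coefficient of $L^2$).** Choose $K$ satisfying (K1), with $\int K=1$ and $\int K(u)\cos(u/2)\,du=0$. This is possible because the even functions $1$ and $\cos(u/2)$ are linearly independent. Condition (K2) holds since $K$ is even. Let
$$f(x)=4Lh^2\sin(x/(2h)).$$
Then $|f''|\le L$ and $\|g\|_2^2=(64L^2+o(1))h^4$. So $f\in\Omega_1$ for large $n$ whenever $F<64L^2$.

The integral in (12) vanishes for $h\le y\le1-h$ and is $O(h^2)$ otherwise. By Proposition 3 and $\lambda\ge\ln n$,
$$b^2=O_{\mathbf P}\big((Nh)^{-2}+h^5+n^{-1/8}h^4\big)=o_{\mathbf P}(1/n)=o_{\mathbf P}(t).$$
The proof of (5) now applies to this $f$ and bounds the rejection probability by $\alpha_1+o(1)$. Hence (6) fails for all $F<64L^2$. For large $L$, this rules out the condition $F>16L^2+C$ with any $C$ independent of $L$.

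**Example 2 (the constant $C$).** Take Gaussian noise, $p\equiv1/2$, and a kernel $K\ge0$ supported in $[-s,s]$, where $0<s\le1$. Then $\kappa\le1$. Let $J$ be the set of $j$ with $2h\le j/N\le1-2h$ and $1\le n_{\pm j}\le n/N$. The counts have mean $n/(2N)\to\infty$, so Chebyshev's inequality gives $N-|J|=o_{\mathbf P}(N)$.

For $j\in J$ we have $w_j\ge2N/n$. Also, row $j$ of $G$ has at most $4sNh+1$ nonzero entries, and its sum is $1+o(1)$ by the Riemann sum estimate. By (10), $\sum_{j,l\in J}G_{jl}=N(1+o_{\mathbf P}(1))$. The Cauchy–Schwarz inequality and (3) then give
$$\sum_{j,l\in J}G_{jl}^2\ge\frac{1-o_{\mathbf P}(1)}{4sh},\qquad\Theta^2\ge\Big(\frac{2\sigma^4}{s}-o_{\mathbf P}(1)\Big)h^8 .$$

Fix any $F>0$. The function $f(x)=(3F/8)^{1/2}h^2x$ belongs to $\Omega_1$ for large $n$. Propositions 1–3 give $\widehat T_n-S\le(c+o_{\mathbf P}(1))h^4$, where $c=(\sqrt{F/2}+2L)^2$ does not depend on $s$. So, outside an event of probability $o(1)$, rejection requires
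$$S>\big(\alpha_1^{-1/2}-c\sqrt s/\sigma^2\big)\Theta .$$
For small $s$, (8) bounds the probability of this by a constant smaller than $1-\alpha_2$. Thus, whatever $F$ is, (6) fails for some kernel with $\kappa\le1$.
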